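# The Complexity of Minimizing Subsidies in House Allocation with Mixed Agent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In house allocation with subsidies, each of $n$ agents receives one of $m$ houses and a non-negative payment, and the goal is to remove all envy at the least total cost. Dai, Li, Wu and Zhang gave a polynomial-time algorithm for two types of agents. We study how far this result extends when every utility function is a *mixture*, that is, a convex combination, of $r$ given base types.

For $r=2$, we show that the problem is already NP-hard, even when agents and houses are points on a line and utility decreases with squared distance. This case admits a fully polynomial-time approximation scheme (FPTAS). For $r=3$, the problem is strongly NP-hard, but an FPTAS still exists if each agent mixes at most two of the base types. For $r=4$, even with that restriction, the general problem reduces to it with no loss in the approximation ratio. Consequently, unless $\mathrm P=\mathrm{NP}$, four base types admit no polynomial-time $2^{\log^{1-\varepsilon}n}$-approximation for any fixed $\varepsilon\in(0,1)$.

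## 1 Introduction

House allocation models the assignment of rooms, offices or public housing units when every participant must receive exactly one. A standard fairness requirement is envy-freeness: nobody should prefer what someone else receives. Gan et al. [10] showed how to find an envy-free allocation in polynomial time whenever there is one. When there is none, envy can be removed by paying subsidies [12], and the natural objective is to pay as little as possible.

Choo et al. [6] proved that minimizing the total subsidy is NP-hard in general and polynomial-time solvable for identical agents. Dai et al. [7] extended tractability to two types of agents with arbitrary utilities. Their algorithm rests on a threshold structure. If the houses are sorted by the difference between the two utility functions, then one type receives houses above a threshold and the other receives houses below it. They point to the loss of this structure as the obstacle to handling more types.

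Two utility functions also generate a larger family of preferences. Suppose that each house has a score for size and a score for location, and that each agent takes her own weighted average of the two. The agents may all be different, yet the threshold structure survives: one ordering of the houses serves every pair of agents. This leads to the following question.

> *Does subsidy minimization remain tractable when the agents are mixtures of two types, or of a few types?*

### 1.1 Our Contributions

An instance is an *$r$-mixture instance* if every utility function is a convex combination of $r$ base types. It is *pairwise* if each agent uses at most two of them. Table 1 summarizes the results.

| Base types | Pairwise mixtures | Arbitrary mixtures |
|---|---|---|
| $r=1$ | polynomial time [6] | polynomial time [6] |
| $r=2$ | NP-hard; FPTAS | NP-hard; FPTAS |
| $r=3$ | NP-hard; FPTAS | strongly NP-hard |
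| $r\ge4$ | as hard to approximate as the general problem | as hard to approximate as the general problem |

*Table 1: Minimizing the total subsidy. The algorithms receive the base types and mixing weights as input.*

**NP-hardness for Two Base Types.** Unless $\mathrm P=\mathrm{NP}$, the exact algorithm of [7] cannot be extended even to mixtures of the same two types (Theorem 3.3). Thus the threshold structure alone does not make the problem tractable. The hard instances place agents and houses on a line. We complement this with an FPTAS for all single-crossing instances, a class that contains the 2-mixture instances (Theorem 3.4).

**Strong NP-hardness for Three Base Types.** With three base types, the problem is NP-hard for polynomially bounded integer utilities, so it has no FPTAS unless $\mathrm P=\mathrm{NP}$ (Theorem 4.3). Pairwise 3-mixture instances still admit an FPTAS (Theorem 4.4).

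**Universality of Four Base Types.** Every instance with $n$ agents can be transformed in polynomial time into a pairwise 4-mixture instance whose optimum is exactly $n$ times as large, and solutions can be transformed back (Theorem 5.1). This gives NP-hardness of approximation within $2^{\log^{1-\varepsilon}n}$ (Corollary 5.2). Assuming $\mathrm P\ne\mathrm{NP}$, pairwise mixtures therefore admit a polynomial-time exact algorithm precisely when $r=1$, and a polynomial-time constant-factor approximation precisely when $r\le3$.

Our lower bounds use an unbounded number of distinct mixtures. They do not apply to a fixed number of distinct utility functions.

### 1.2 Other Related Works

The closest hardness results are the reduction from Vertex Cover in [6] and the reduction from Minimum $k$-Union for binary utilities in [7]. Both produce utility matrices of unbounded rank, whereas ours have rank at most four. Teh et al. [18] studied subsidies in online house allocation. Bredereck et al. [2] studied envy-free allocation of goods with individual payments, including instances with few types of agents and goods.

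We use several known ideas. Sorted assignments and the sufficiency of adjacent constraints are standard in the theory of screening [15]. The summation by parts in Section 3.2 is modeled on Myerson's virtual values [16]. Forcing a house to be allocated by making many copies of it, and replicating agents to control their cost, come from Choo et al. [6]. The correspondence between squared distances and affine functions is the usual lifting for Voronoi and power diagrams [1]. Section 5 uses the classical example of two skew lines whose Delaunay graph contains a complete bipartite graph.

## 2 Preliminaries

An instance $\mathcal I=(N,H,\mathbf v)$ has $n$ agents, $m\ge n$ houses, and a utility function $v_i:H\to\{0,1,\dots,V\}$ for each agent $i$. Numbers are encoded in binary, and rational utilities can be scaled to this form. An *allocation* $\mathbf A$ gives each agent $i$ a different house $A_i$. An *outcome* $(\mathbf A,\mathbf P)$ also gives her a real subsidy $p_i\ge0$.

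**Definition 2.1 (EF Outcome).** The *envy* of $i$ toward $j$ is $v_i(A_j)+p_j-v_i(A_i)-p_i$. An outcome is *envy-free* (EF) if no envy is positive. The least total subsidy $\sum_i p_i$ of an EF outcome is denoted by $\mathrm{OPT}(\mathcal I)$.

The *envy graph* of $\mathbf A$ is the complete directed graph on $N$ in which edge $(i,j)$ has weight $v_i(A_j)-v_i(A_i)$.

**Theorem 2.2 (Halpern and Shah [12]).** *For an allocation $\mathbf A$, the following are equivalent:*

1. *some subsidies make $\mathbf A$ envy-free;*
2. *$\mathbf A$ maximizes total utility among all reassignments of its houses;*
3. *its envy graph has no cycle of positive weight.*

*In this case, the coordinatewise least such subsidies pay each agent the maximum weight of a path starting at her, where the empty path is allowed.*

Adding a constant to all utilities of one agent changes no envy, so the theorem also holds for utilities of either sign.

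For our instances, the least subsidies are integers and can be computed in polynomial time. Each is at most $V$, because a path can be closed into a cycle by an edge of weight at least $-V$. Hence $\mathrm{OPT}$ is an integer, an EF outcome of total subsidy at most $nV$ can be found in polynomial time, and deciding whether $\mathrm{OPT}\le\gamma$ is in NP.

**Definition 2.3 (Mixtures).** An *$r$-mixture instance* comes with base types $\beta_1,\dots,\beta_r:H\to\mathbb Q_{\ge0}$ and rational weights $\lambda_{it}\ge0$ such that $\sum_t\lambda_{it}=1$ and $v_i=\sum_t\lambda_{it}\beta_t$ for every agent $i$. It is *pairwise* if each agent has at most two nonzero weights.

**Observation 2.4.** *Suppose that agent $i$ has a location $x_i\in\{0,\dots,R\}^d$ and values house $h$ at $f_h(x_i)+c_i$, where $f_h$ is affine with integer coefficients. Then one can compute a $(d+1)$-mixture instance with the same EF outcomes. For fixed $d$, its utilities are bounded by a polynomial in $R$ and the magnitudes of the coefficients.*

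*Proof.* All locations lie in the simplex whose vertices are the origin and $dR$ times the unit vectors. Take the least integer $C\ge0$ such that every $f_h+C$ is non-negative at these vertices. Put $v_i(h)=f_h(x_i)+C$. The values at the vertices are the base types, and the barycentric coordinates of $x_i$ are the weights. ∎

Our algorithms first find outcomes with small envy and then repair them. The repair follows the reassignment argument of Brustle et al. [3].

**Lemma 2.5.** *Given an outcome in which every envy is at most $\eta\ge0$, one can find in polynomial time an EF outcome whose total subsidy is larger by at most $n^2\eta$.*

*Proof.* Treat each allocated house together with its subsidy as one object, and reassign these objects to maximize total utility. Let $u_i$ and $u_i'$ be the utilities of $i$ before and after. Agent $i$ values every object at most $u_i+\eta$. Thus $e_i=u_i+\eta-u_i'$ is non-negative and bounds the weight of every edge leaving $i$ in the new envy graph. Since $\sum_i e_i\le n\eta$, every simple path has weight at most $n\eta$. By Theorem 2.2, an additional payment of at most $n\eta$ per agent suffices. ∎

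An *additive scheme* receives an instance, a rational $\delta>0$ and an integer $M\ge0$. It runs in time polynomial in the input length and $M$, and it returns an EF outcome or fails. Whenever $\mathrm{OPT}\le M\delta$, it must return an outcome of total subsidy at most $\mathrm{OPT}+4n^3\delta$.

**Lemma 2.6.** *A class of instances with an additive scheme has an FPTAS. It also has an exact algorithm that is polynomial in the input length and $V$.*

*Proof.* After each call, replace the subsidies by the least ones for the returned allocation. These are integers. Hence a call with $\delta=1/(5n^3)$ is exact whenever $\mathrm{OPT}\le M\delta$. Taking $M=5n^4V$ gives the exact algorithm, and taking $M=0$ solves every instance with $\mathrm{OPT}=0$.

For the FPTAS, make the latter call. In addition, for every power of two $1\le\Gamma\le nV$, make a call with $\delta=\varepsilon\Gamma/(4n^3)$ and $M=\lceil8n^3/\varepsilon\rceil$. Return the best outcome found. The call with $\Gamma\le\mathrm{OPT}<2\Gamma$ gives total subsidy at most $(1+\varepsilon)\mathrm{OPT}$. ∎

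## 3 Mixtures of Two Types

In this section, we first show that mixtures of two types retain the threshold structure. We then prove that the problem is nevertheless NP-hard, and give an FPTAS.

### 3.1 Structural Properties

**Definition 3.1 (Single Crossing).** An instance with given orders on agents and houses is *single-crossing* if
$$v_i(h')-v_i(h)\le v_j(h')-v_j(h)\qquad\text{whenever } i<j \text{ and } h<h'.$$
An allocation is *sorted* if $A_i<A_j$ whenever $i<j$.

Every 2-mixture instance is single-crossing: order the agents by $\lambda_{i1}$ and the houses by $\beta_1(h)-\beta_2(h)$. Part (1) of the next lemma is the counterpart of the threshold lemma in [7].

**Lemma 3.2.** *In a single-crossing instance, the following hold.*

1. *For every EF outcome, there is a sorted EF outcome with the same total subsidy.*
2. *If a sorted outcome has envy at most $\eta\ge0$ in both directions between consecutive agents, then every envy is at most $n\eta$.*

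*Proof.* (1) Suppose that $j=i+1$ and $A_i>A_j$. Envy-freeness gives
$$v_i(A_i)-v_i(A_j)\ge p_j-p_i\ge v_j(A_i)-v_j(A_j).$$
Single crossing forces equality. The two agents can therefore exchange their houses and subsidies without changing any utility, and the outcome stays EF. Repeating this step sorts the allocation.

(2) Let $i\le t<j$. By single crossing,
$$v_i(A_{t+1})+p_{t+1}-v_i(A_t)-p_t\le v_t(A_{t+1})+p_{t+1}-v_t(A_t)-p_t\le\eta .$$
Summing over $t$ bounds the envy of $i$ toward $j$. The case $j<i$ is symmetric. ∎

### 3.2 Hardness

**Theorem 3.3.** *Deciding whether $\mathrm{OPT}\le\gamma$ is NP-complete for 2-mixture instances. This holds even when agents and houses are integer points on a line and, up to a constant for each agent, an agent at $x$ values a house at $y$ at $-(x-y)^2$.*

**General Idea.** A weighted sum of the envy constraints gives a lower bound on the total subsidy with one term per agent. We arrange for $k$ of these terms to have two minimizers each. The bound is attained only if every agent is indifferent toward her successor and the first and last agents are both unpaid. This imposes one linear equation on the $k$ choices.

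*Proof.* We reduce from Partition, which is NP-complete [13]. Given positive integers $a_1,\dots,a_k$, it asks for signs $\sigma_j\in\{-1,1\}$ with $\sum_j\sigma_ja_j=0$. Define the integers
$$D=\max_j a_j,\qquad E=(4k+2)D,\qquad \xi=E+1+\tfrac12(k+1)DE .$$
Note that $\xi\ge E+2$. The instance is as follows.

- There are $n=2k+3$ agents, numbered $0,\dots,n-1$. Agent $j$ is at $x_j=2jD$ if $j\le k$, and at $x_j=\xi$ otherwise.
- There is one house at $0$ and one at $E$. For each $1\le j\le k$, there are two houses at $(4j-1)D\pm a_j$. Finally, there are $k+1$ houses at $E+2$.

Thus $m=n+k$. We calculate with $v_j(y)=2x_jy-y^2=x_j^2-(x_j-y)^2$. By Observation 2.4, this is equivalent to a 2-mixture instance. It is single-crossing in the left-to-right orders, so by Lemma 3.2 it suffices to consider sorted outcomes.

*A lower bound.* Consider a sorted EF outcome, and let $y_j$ be the location of the house of agent $j$. For $0\le j\le n-2$, the slack
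$$\rho_j=p_j-p_{j+1}-\bigl(v_j(y_{j+1})-v_j(y_j)\bigr)$$
is non-negative. Comparing coefficients gives
$$2\sum_{j}p_j=p_0+(2n-1)p_{n-1}+\sum_{j=0}^{n-2}(2j+1)(p_j-p_{j+1}).$$
For $1\le j\le n-2$, define the *virtual location* $z_j=x_j+(j-\frac12)(x_j-x_{j-1})$. It satisfies
$$(2j-1)v_{j-1}(y)-(2j+1)v_j(y)=2(y-z_j)^2-2z_j^2 .$$
Substituting the slacks and collecting the terms of each $y_j$, we obtain
$$2\sum_jp_j=\Phi(y)+p_0+(2n-1)p_{n-1}+\sum_{j=0}^{n-2}(2j+1)\rho_j, \tag{1}$$
where
$$\Phi(y)=y_0^2+2\sum_{j=1}^{n-2}\bigl((y_j-z_j)^2-z_j^2\bigr)+(2n-3)\,v_{n-2}(y_{n-1}).$$

*The minimizers of $\Phi$.* We minimize each term over sorted allocations.

- The term $y_0^2$ is smallest exactly when $y_0=0$.
- For $1\le j\le k$, we have $z_j=(4j-1)D$. The two houses at $z_j\pm a_j$ are at distance at most $D$ from $z_j$, and all others are at distance at least $3D$. These two houses are exactly the minimizers.
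- We have $y_{k+1}\le E$, since otherwise the last $k+2$ agents would all need houses at $E+2$. As $z_{k+1}\ge\xi$, the unique minimizer is $y_{k+1}=E$.
- For $k+2\le j\le n-2$, we have $z_j=\xi$, so the unique minimizing location is $E+2$.
- Only $k$ houses are unallocated, so some house at $E+2$ is used. Hence $y_{n-1}=E+2$ always holds.

These conditions can be met simultaneously. The minimizers of $\Phi$ are therefore exactly the sorted allocations
$$y_0=0,\quad y_j=(4j-1)D+\sigma_ja_j\ \ (1\le j\le k),\quad y_{k+1}=E,\quad y_j=E+2\ \ (j\ge k+2) \tag{2}$$
with $\sigma\in\{-1,1\}^k$. Let $2\gamma$ be their common value of $\Phi$, which is computable in polynomial time. By (1), a sorted EF outcome has total subsidy at most $\gamma$ if and only if it has the form (2), all slacks vanish, and $p_0=p_{n-1}=0$.

*Attaining the bound.* Fix an allocation of the form (2). The equations $p_{n-1}=0$ and $\rho_0=\dots=\rho_{n-2}=0$ determine all the numbers $p_j$. They give $p_j=0$ for $j\ge k+2$, and
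$$p_{k+1}=4(\xi-E-1)=2(k+1)DE.$$
Using $\sum_{j=1}^k(4j-1)D=kE/2$, they also give
$$
\begin{aligned}
p_{k+1}-p_0&=\sum_{j=0}^k\bigl(y_{j+1}^2-y_j^2-4jD(y_{j+1}-y_j)\bigr)\\
&=E^2-4D\Bigl(kE-\sum_{j=1}^ky_j\Bigr)=2(k+1)DE+4D\sum_{j=1}^k\sigma_ja_j .
\end{aligned}
$$
Hence $p_0=-4D\sum_j\sigma_ja_j$. If $\mathrm{OPT}\le\gamma$, then $p_0=0$ for some $\sigma$, and the Partition instance has a solution.

Conversely, suppose that $\sum_j\sigma_ja_j=0$, and define the $p_j$ by the same equations. Then $p_0=0$. For $j\le k$, we have $x_j\le y_j<y_{j+1}$, so $p_{j+1}-p_j=v_j(y_j)-v_j(y_{j+1})>0$. All subsidies are thus non-negative.

Each agent $j\le n-2$ has zero envy toward $j+1$. By single crossing, $j+1$ then has no positive envy toward $j$. Lemma 3.2 shows that the outcome is EF, and by (1) its total subsidy is $\gamma$. ∎

### 3.3 An Approximation Scheme

Fix $\delta>0$. An *offer* $(i,h,q)$, where $q\ge0$ is an integer, gives agent $i$ the house $h$ and the subsidy $q\delta$. Its *cost* is $q$. Offers to two different agents are *compatible* if their houses differ and each agent's envy toward the other is at most $\delta$.

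**Theorem 3.4.** *Single-crossing instances, and in particular 2-mixture instances, admit an FPTAS and an exact pseudo-polynomial algorithm.*

*Proof.* By Lemma 2.6, it suffices to give an additive scheme. Form a layered graph on the offers with $q\le M$. It has an arc from $(i,h,q)$ to $(i+1,h',q')$ if $h<h'$ and the two offers are compatible. Compute a path through all $n$ layers with the least total cost of offers, and fail if there is none.

Suppose that $\mathrm{OPT}\le M\delta$. Take a sorted optimal outcome and round its subsidies down to multiples of $\delta$. This gives such a path, of cost at most $\mathrm{OPT}/\delta$. The computed path therefore describes an outcome of total subsidy at most $\mathrm{OPT}$. Its envies are at most $n\delta$ by Lemma 3.2, and Lemma 2.5 removes them at an additional cost of at most $n^3\delta$. ∎

## 4 Mixtures of Three Types

In this section, we show that a third base type makes the problem strongly NP-hard, unless the mixtures are pairwise. We begin with a tool that is also used in Section 5.

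### 4.1 Local Instances

Let $X\subseteq\mathbb Z_{\ge0}^d$ be a finite set of *sites*. A *sphere function* for $e\subseteq X$ is a function
$$\phi(z)=\|z\|^2+\text{(an affine function with integer coefficients)}$$
that is $0$ on $e$ and at least $1$ on $X\setminus e$.

**Definition 4.1 (Local Instance).** A *local instance* in dimension $d$ has agents $N$, houses $H$ with $|H|\ge|N|$, and the following data.

1. Each agent $i$ has a site $x_i$.
2. Each house $h$ has a *support* $e_h\subseteq X$, a sphere function $\phi_h$ for $e_h$, and an affine *value function* $g_h$ with integer coefficients that is non-negative on $e_h$.
3. Each site $x$ occupied by an agent has a partner site $x^*$ and a sphere function for $\{x,x^*\}$. The partner is unoccupied and belongs to no support. Different sites may share a partner.

Agent $i$ *sees* house $h$ if $x_i\in e_h$. A *local outcome* is an outcome in which every agent sees her own house, and $g_{A_i}(x_i)+p_i\ge g_{A_j}(x_i)+p_j$ whenever $i$ sees $A_j$.

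**Lemma 4.2.** *Fix $d$. Given a local instance and an integer $B\ge0$, one can construct in polynomial time a $(d+1)$-mixture instance, with additional agents and houses, such that:*

1. *every local outcome of total subsidy at most $B$ extends to an EF outcome with the same total subsidy;*
2. *every EF outcome of total subsidy at most $B$ restricts to a local outcome.*

*Its utilities are bounded by a polynomial in $B$ and the magnitudes of the given coordinates and coefficients.*

*Proof.* Let $Q=|H|-|N|+1$. For every occupied site $x$, add $Q$ *guard agents* at $x^*$ and $Q$ *guard houses* with support $\{x,x^*\}$ and value function $0$. Put $K=B+1+\max_{h,\,z\in X}|g_h(z)|$, and let an agent at $z$ value house $h$ at
$$g_h(z)-K\phi_h(z).$$
This equals $g_h(z)\ge0$ if she sees $h$, and is at most $-B-1$ otherwise. It is an affine function of $z$ plus the term $-K\|z\|^2$, which does not depend on $h$. Observation 2.4 therefore gives an equivalent mixture instance with the stated bound. We argue with the displayed utilities.

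(1) Give the guard agents their guard houses and no subsidy. Every agent now has non-negative utility. An unseen house has negative value even with its subsidy, and a guard house has value at most $0$. All remaining comparisons are those of the local outcome.

(2) Exactly $Q-1$ houses are unallocated, so each group of $Q$ guard houses contains an allocated one. Every agent thus sees an allocated guard house, and her utility must be non-negative. As her subsidy is at most $B$, she sees her own house. Guard agents see only guard houses, and there are equally many of each. Hence the original agents hold original houses, and they form a local outcome. ∎

### 4.2 Hardness

**Theorem 4.3.** *Deciding whether $\mathrm{OPT}\le\gamma$ is NP-complete for 3-mixture instances with polynomially bounded integer utilities. Unless $\mathrm P=\mathrm{NP}$, these instances admit no FPTAS.*

*Proof.* We reduce from Vertex Cover in planar graphs of maximum degree three, which is NP-complete [11]. Let $k$ be the desired size of the cover.

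In polynomial time, such a graph can be drawn in a grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths [17]. Double all coordinates, so that each edge has an interior lattice point. After a translation by an even vector, the drawing lies in the interior of a square $[0,R]^2$ of polynomial size. Let $X$ be the set of lattice points of this square.

If $x,x'\in X$ are equal or at distance one, then $(z-x)\cdot(z-x')$ is a sphere function for $\{x,x'\}$. This is clear when $x=x'$. Otherwise, up to a lattice symmetry, the function is $z_1(z_1-1)+z_2^2$, which is a positive integer at every lattice point except $(0,0)$ and $(1,0)$.

Put $W=3k+4$ and $B=Wk$. We define a local instance.

- At each vertex, place $W$ agents and $W$ *private houses* of value $0$, supported only on that vertex.
- At each interior lattice point of an edge, place one agent.
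- For each unit segment of the drawing, create a *segment house* supported on its two ends. If one end $x'$ is a vertex and the other end is $x$, its value function is $(z-x)\cdot(x'-x)$. Otherwise its value function is $0$.

Thus a segment house is worth $1$ to the vertex agents who see it and $0$ to the interior agents who see it. Each edge has one more segment than interior points, so $|H|\ge|N|$.

Every occupied site has a lattice neighbor off the drawing, which we take as its partner. Indeed, a site with one odd coordinate has a neighbor with two odd coordinates. At a site with two even coordinates, at most three of the four original grid segments are used, and we take the midpoint of an unused one.

$(\Rightarrow)$ Let $C$ be a vertex cover with $|C|\le k$. For each edge, choose an endpoint in $C$, and give every interior agent her adjacent segment house in the direction of that endpoint. Give the vertex agents their private houses. Pay $1$ to each agent at a vertex of $C$, and nothing to anyone else.

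Interior agents see only unsubsidized houses of value $0$. Agents at vertices outside $C$ see no allocated segment house. Agents at vertices of $C$ have utility $1$ and see nothing better. This is a local outcome of total subsidy at most $B$.

$(\Leftarrow)$ Consider a local outcome of total subsidy at most $B$. The interior agents of an edge hold all but one of its segment houses, so at least one of its two end segments is allocated. The vertices incident to allocated segments therefore form a cover $C$.

All $W$ agents at a vertex of $C$ have utility at least $1$, and at most three of them hold segment houses. Hence the total subsidy is at least $(W-3)|C|$. Since $(W-3)(k+1)=B+1$, we get $|C|\le k$.

Lemma 4.2 completes the reduction, with $\gamma=B$. As $\mathrm{OPT}$ is an integer, an FPTAS with $\varepsilon=1/(B+1)$ would decide whether $\mathrm{OPT}\le B$ in polynomial time. ∎

### 4.3 Pairwise Mixtures

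The preceding reduction places agents in the interior of the triangle spanned by the base types. Pairwise mixtures lie on its boundary. A chord between two agents then separates the others into two groups whose interaction can be described by a single affine function. This permits dynamic programming over triangulations of a convex polygon, in the manner of Klincsek [14]. The full proof is in Appendix A.

**Theorem 4.4.** *Pairwise 3-mixture instances admit an FPTAS and an exact pseudo-polynomial algorithm.*

## 5 Mixtures of Four Types

Four base types allow two separate populations, one mixing $\beta_1$ with $\beta_2$ and the other mixing $\beta_3$ with $\beta_4$. Each population alone is single-crossing. We show that together they can simulate any instance.

**Theorem 5.1.** *Given an instance $\mathcal I$ with $n$ agents and $m$ houses, one can construct in polynomial time a pairwise 4-mixture instance $\mathcal I'$ with $O(nm^2)$ agents and houses such that*
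$$\mathrm{OPT}(\mathcal I')=n\cdot\mathrm{OPT}(\mathcal I).$$
*From an EF outcome of $\mathcal I'$ with total subsidy $P$, one can compute in polynomial time an EF outcome of $\mathcal I$ with total subsidy at most $P/n$.*

**General Idea.** Each agent sees her own copy of each house. Once one copy of a house is allocated, a group of $n-1$ additional agents must take all the other copies, with at least the same subsidy. Every original agent can then compare her house with that one.

*Proof.* Number the agents $1,\dots,n$ and the houses $1,\dots,m$, and put $B=n^2V$. The sites lie on two skew lines:
$$s_i=(i,0,0)\quad(0\le i\le n),\qquad t_h=(0,h,1)\quad(0\le h\le m).$$
The function
$$\phi_{ih}(z)=\|z\|^2-2iz_1-2hz_2+i^2(1-z_3)+(h^2-1)z_3$$
equals $(i'-i)^2$ at $s_{i'}$ and $(h'-h)^2$ at $t_{h'}$. It is thus a sphere function for $\{s_i,t_h\}$. Also, $\|z-t_h\|^2$ is a sphere function for $\{t_h\}$. We define a local instance as follows, for $i,h\ge1$.

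- Place agent $i$ at $s_i$, and place $n-1$ *keepers of $h$* at $t_h$.
- Create a *copy* $(i,h)$ of house $h$, with support $\{s_i,t_h\}$ and value function $(1-z_3)v_i(h)+z_3(B+1)$.
- Create $n-1$ *reserve houses* with support $\{t_h\}$ and value $0$.
- Let $t_0$ be the partner of each $s_i$, and let $s_0$ be the partner of each $t_h$.

Let $\mathcal I'$ be the instance given by Lemma 4.2. Here $Q=nm-n+1$, which gives the size bound. The final utilities are affine in the location, and all agents lie on the segments $s_0s_n$ and $t_0t_m$. Taking the utility functions at these four endpoints as base types makes $\mathcal I'$ pairwise.

$(\Rightarrow)$ Take an optimal outcome $(\mathbf A,\mathbf P)$ of $\mathcal I$. For each agent $j$, give her the copy $(j,A_j)$, and give the other copies of $A_j$ to its keepers. Pay all $n$ of these agents $p_j$. The keepers of unallocated houses receive their reserve houses and no subsidy.

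A keeper is indifferent among the allocated houses she sees, including their subsidies. The allocated houses seen by agent $i$ are the copies $(i,A_j)$, which are worth $v_i(A_j)+p_j$ to her with their subsidies. So this is a local outcome, of total subsidy $n\cdot\mathrm{OPT}(\mathcal I)\le B$. By Lemma 4.2, $\mathrm{OPT}(\mathcal I')\le n\cdot\mathrm{OPT}(\mathcal I)$.

$(\Leftarrow)$ Take an EF outcome of $\mathcal I'$ with total subsidy $P$. If $P>B$, return any EF outcome of $\mathcal I$ with total subsidy at most $nV=B/n$. Otherwise, Lemma 4.2 gives a local outcome. In it, each original agent $j$ holds some copy $(j,A_j)$ with a subsidy $p_j$.

Every keeper of $A_j$ sees this copy, so her utility is at least $B+1+p_j$. She cannot reach this utility with a reserve house. Hence the $n-1$ keepers hold all the other copies of $A_j$, each with subsidy at least $p_j$. It follows that the houses $A_j$ are distinct and that $P\ge n\sum_jp_j$.

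Finally, agent $i$ sees the allocated copy $(i,A_j)$, whose subsidy is at least $p_j$. Therefore $v_i(A_i)+p_i\ge v_i(A_j)+p_j$, and $(\mathbf A,\mathbf P)$ is an EF outcome of $\mathcal I$. ∎

Thus an $\alpha$-approximation for pairwise 4-mixture instances gives an $\alpha$-approximation for all instances. If $\alpha$ depends on the size, it is evaluated at the size of $\mathcal I'$. Combining this with a reduction from Red-Blue Set Cover gives the following corollary, proved in Appendix B.

**Corollary 5.2.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the minimum total subsidy within $2^{\log^{1-\varepsilon}n}$ on pairwise 4-mixture instances.*

## 6 Conclusion and Open Problems

Assuming $\mathrm P\ne\mathrm{NP}$, exact tractability for two agent types does not extend to their mixtures. Fully polynomial approximation extends to all mixtures of two types and to pairwise mixtures of three, but not to arbitrary mixtures of three. Pairwise mixtures of four types already contain the general problem.

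The main case left open is the approximability of arbitrary 3-mixture instances. Theorem 4.3 excludes an FPTAS, but we do not know whether there is a PTAS or even a constant-factor approximation. The proof of Theorem 5.1 does not transfer, because its complete bipartite pattern of supports cannot be realized by empty circles in the plane. It would also be interesting to know whether Theorem 3.3 holds with distance in place of squared distance.

## A Missing Proof of Theorem 4.4

By Lemma 2.6, it suffices to give an additive scheme. We assume $n\ge3$, since otherwise all allocations can be enumerated. Write $v_i(h)=f_h(x_i)$, where
$$x_i=(\lambda_{i1},\lambda_{i2}),\qquad f_h(z)=z_1\beta_1(h)+z_2\beta_2(h)+(1-z_1-z_2)\beta_3(h).$$
The points $x_i$ lie on the boundary of the triangle with corners $(0,0)$, $(1,0)$ and $(0,1)$.

**Removing Ties.** We make two perturbations. Both use rationals of polynomial bit length, small enough that each utility changes by at most $\delta/2$ in total.

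First, move the points slightly along the boundary so that they are distinct and avoid the corners. Then move the point with parameter $t\in(0,1)$ on a side by $\eta t(1-t)\nu$, where $\nu\in\{(0,-1),(-1,0),(1,1)\}$ is the outward normal of that side. For $0<\eta\le1/10$, the three resulting parabolic arcs bound a strictly convex set. After renumbering, $x_1,\dots,x_n$ are the vertices of a strictly convex polygon, in cyclic order.

Second, choose an integer $0\le s\le n^2$ such that $z_1+sz_2$ takes distinct values at these points. Number the houses $1,\dots,m$ and add $\theta^h(z_1+sz_2)$ to $f_h$. For two different assignments of the same set of houses, the difference in total utility is a nonzero polynomial in $\theta$. Its coefficients have polynomial bit length, uniformly over the assignments. By the standard bound on roots, some $\theta>0$ of polynomial bit length is smaller than every positive root of these polynomials. With this choice, every set of $n$ houses has a unique assignment of maximum total utility.

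We use the perturbed utilities until the last step.

**Claim A.1.** *There is an outcome of total subsidy at most $\mathrm{OPT}+(n^2+1)\delta$ in which all envies between distinct agents are strictly negative. Here $\mathrm{OPT}$ refers to the original instance.*

*Proof.* An original optimal outcome now has envy at most $\delta$. Lemma 2.5 gives an EF outcome of total subsidy at most $\mathrm{OPT}+n^2\delta$. By uniqueness, every cycle through at least two agents in its envy graph has negative weight. Add a sufficiently small $\kappa>0$ to all edges between distinct agents, so that these cycles stay negative and $n^2\kappa\le\delta$. Paying the resulting maximum path weights makes every envy at most $-\kappa$. It raises the total subsidy by at most $n^2\kappa$. ∎

**Regions.** We use the offers of Section 3.3 with $q\le M+n^2+1$. A *realization* of $(i,h,q)$ is a function $F=f_h+p$ with $q\delta\le p\le(q+1)\delta$. We need two facts.

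- **(F1)** Suppose that offers to $i$ and $j$ have realizations $F$ and $F'$ with $F'(x_i)<F(x_i)$ and $F(x_j)<F'(x_j)$. Then they are compatible. Indeed, $F-F'$ is not constant, so the houses differ. Passing to the subsidies of the offers increases each envy by at most $\delta$.
- **(F2)** Suppose that an affine function is negative at $x_a$ and $x_b$ and non-negative at $x_i$. Then it is negative at every $x_j$ on the other side of the chord $x_ax_b$ from $x_i$. Indeed, the segments $x_ix_j$ and $x_ax_b$ cross, and the function is negative at the crossing point.

For $a<b$ and an affine function $\pi$, let $R(a,b,\pi)$ be the set of offers $(i,h,q)$ with $a<i<b$ that have a realization $F$ satisfying
$$F(x_i)\ge\pi(x_i),\qquad F(x_a)<\pi(x_a),\qquad F(x_b)<\pi(x_b). \tag{3}$$
A *region* is a triple $(a,b,S)$ obtained by choosing $\pi$, an offer to $a$ and an offer to $b$. The set $S$ consists of the members of $R(a,b,\pi)$ that are compatible with both chosen offers.

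Eliminating $p$ shows that membership of an offer in $R(a,b,\pi)$ depends on at most six linear inequalities in the three coefficients of $\pi$. Hence this set is constant on each face of an arrangement of polynomially many planes in $\mathbb R^3$. These faces can be listed in polynomial time [9], and so can all regions.

**The Algorithm.** Set $T(a,a+1,\emptyset)=0$. For a region with $b>a+1$, set
$$T(a,b,S)=\min\bigl\{q+T(a,c,S_1)+T(c,b,S_2)\bigr\}.$$
The minimum ranges over offers $o=(c,h,q)\in S$ and regions $(a,c,S_1)$ and $(c,b,S_2)$ such that:

1. $S_1,S_2\subseteq S$;
2. any two offers taken from different sets among $\{o\}$, $S_1$ and $S_2$ are compatible.

An empty minimum is $\infty$. By induction, a finite value is the cost of a family of pairwise compatible offers in $S$, one for each agent strictly between $a$ and $b$.

Finally, consider all compatible offers to agents $1$ and $n$, and all regions $(1,n,S)$ whose members are compatible with both. Minimize the cost of the two offers plus $T(1,n,S)$. If the result is finite, recover the corresponding outcome and repair it by Lemma 2.5 with respect to the original utilities. Otherwise fail.

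**Correctness.** Suppose that $\mathrm{OPT}\le M\delta$, and take the outcome of Claim A.1. Put
$$F_i=f_{A_i}+p_i,\qquad u_i=F_i(x_i),\qquad o_i=(i,A_i,\lfloor p_i/\delta\rfloor).$$
Each $o_i$ is an available offer with realization $F_i$, and $F_i(x_j)<u_j$ for $j\ne i$. By (F1), the offers $o_i$ are pairwise compatible.

Call $(a,b,\pi)$ *supporting* if $\pi(x_j)\le u_j$ for all $j$, with equality at $a$ and $b$. Let $S(a,b,\pi)$ be the set of offers of the region defined by $\pi$, $o_a$ and $o_b$. It contains $o_i$ for every $a<i<b$, since $F_i$ satisfies (3).

**Claim A.2.** *If $(a,b,\pi)$ is supporting, then $T(a,b,S(a,b,\pi))\le\sum_{a<i<b}\lfloor p_i/\delta\rfloor$.*

*Proof.* We use induction on $b-a$. The case $b=a+1$ is immediate.

Otherwise, let $L$ be an affine function that vanishes at $x_a$ and $x_b$, is positive at the vertices numbered between them, and is negative at the remaining vertices. Take the largest $t\ge0$ such that $\pi'=\pi+tL$ satisfies $\pi'(x_j)\le u_j$ for all $j$. Equality then holds at some $c$ with $a<c<b$, so $(a,c,\pi')$ and $(c,b,\pi')$ are supporting. It suffices to show that $o_c$, $S_1=S(a,c,\pi')$ and $S_2=S(c,b,\pi')$ are allowed in the recurrence.

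Take an offer in $S_1$ to agent $i$, with a realization $F$ witnessing its membership. By (F2), $F(x_j)<\pi'(x_j)$ for all $j>c$. Symmetrically, a witness $F'$ for an offer in $S_2$ to agent $j$ satisfies $F'(x_i)<\pi'(x_i)$. Therefore
$$F'(x_i)<\pi'(x_i)\le F(x_i),\qquad F(x_j)<\pi'(x_j)\le F'(x_j),$$
and (F1) shows that the two offers are compatible. Both are compatible with $o_c$ by definition. This proves condition 2.

For condition 1, consider the same offer in $S_1$. We have $\pi'\ge\pi$ at $x_i$ and $\pi'=\pi$ at $x_a$ and $x_b$. Hence $F$ satisfies (3) for $(a,b,\pi)$. The offer is compatible with $o_a$ by definition.

To check compatibility with $o_b$, note that $F_b-\pi'$ is negative at $x_a$ and $x_c$ and zero at $x_b$. By (F2), $F_b(x_i)<\pi'(x_i)\le F(x_i)$. Also $F(x_b)<\pi'(x_b)=F_b(x_b)$, so (F1) applies. Thus $S_1\subseteq S(a,b,\pi)$. The argument for $S_2$ is symmetric. ∎

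Since $x_1x_n$ is a side of the polygon, a supporting triple $(1,n,\pi)$ exists: interpolate $u_1$ and $u_n$, and tilt the function down steeply toward the other vertices. By Claim A.2, the algorithm finds pairwise compatible offers of total subsidy at most $\mathrm{OPT}+(n^2+1)\delta$. Their envies under the original utilities are at most $2\delta$. After the repair, the total subsidy is at most
$$\mathrm{OPT}+(3n^2+1)\delta\le\mathrm{OPT}+4n^3\delta,$$
as required. ∎

## B Approximation Hardness

*Proof of Corollary 5.2.* An instance of Red-Blue Set Cover has red elements $\mathcal R$, blue elements $\mathcal B\ne\emptyset$, and a family of subsets of $\mathcal R\cup\mathcal B$ that covers $\mathcal B$. The goal is a subfamily that covers $\mathcal B$ and as few red elements as possible. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate within $2^{\log^{1-\varepsilon}s}$, where $s$ is the size of the instance [4, 8]; see also [5].

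We first reduce this problem to unrestricted instances by adapting the Vertex Cover reduction of Choo et al. [6]. Let $J$ be the number of pairs $(b,S)$ in which $b$ is a blue element of a set $S$ of the family. Put $\Gamma=2J|\mathcal R|+1$.

The houses are one *pair house* for each such pair, $J$ *special houses*, and $2J$ *private houses* for each red element. The agents are as follows, and all unspecified utilities are $0$.

- There are $J$ special agents, who value the special houses at $\Gamma$.
- Each blue element $b$ has one agent. She values the special houses and all houses $(b,S)$ at $\Gamma$.
- Each red element $e$ has $2J$ agents. They value the private houses of $e$ at $\Gamma$, and each house $(b,S)$ with $e\in S$ at $\Gamma+1$.

Suppose that a subfamily covers $\mathcal B$ and $c$ red elements. Give each blue agent one of her pair houses from this subfamily, and give the other agents their special or private houses. Pay $1$ to each agent of a covered red element.

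Everyone has utility at least $\Gamma\ge1$. A subsidized house has value $0$ to all agents outside its own group. Anyone who values an allocated house at $\Gamma+1$ is subsidized. The outcome is therefore EF, with total subsidy $2Jc$.

Conversely, take an EF outcome with total subsidy $P$. We find a cover of $\mathcal B$ with at most $P/J$ red elements. If $P\ge\Gamma$, the whole family suffices, so suppose that $P<\Gamma$.

Only $J-|\mathcal B|<J$ houses are unallocated, so some special house is used. Every special or blue agent then has utility at least $\Gamma$, and must hold a house of positive value to her. The special agents exhaust the special houses. Hence each blue agent holds one of her pair houses, and the corresponding sets cover $\mathcal B$.

For each red element in these sets, all $2J$ of its agents have utility at least $\Gamma+1$. At most $J$ of them hold pair houses, so at least $J$ are paid at least $1$. The cover thus has at most $P/J$ red elements.

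Together with Theorem 5.1, an $\alpha$-approximation for pairwise 4-mixture instances yields a $2\alpha$-approximation for Red-Blue Set Cover. The final instance has $n\le s^{O(1)}$ agents. Since $2\cdot2^{\log^{1-\varepsilon}n}\le2^{\log^{1-\varepsilon/2}s}$ for all sufficiently large $s$, the corollary follows. ∎
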